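# A short proof of the GKB-FP error bound for standard-form Tikhonov regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bazán, Cunha and Borges bounded the error made when a standard-form Tikhonov problem is solved on a subspace, and used the bound to explain the convergence of the GKB-FP algorithm. We give a shorter proof of their theorem. It rests on one observation: the orthogonal projection of the full solution solves the projected problem exactly, with perturbed data. The proof also lowers their factor $\sqrt{1+\gamma_k^2/\lambda^2}$ to $\sqrt{1+\gamma_k^2/(4\lambda^2)}$, where $\lambda$ is the regularization parameter and $\gamma_k$ is the norm of the matrix on the orthogonal complement of the subspace. The new factor is best possible over all subspaces and all $\lambda>0$. Their bound on the distance between LSQR and truncated SVD solutions is also proved in a few lines.

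KEY WORDS: Tikhonov regularization, Projection methods, Error bounds

## 1 Introduction

Discretized inverse problems lead to least squares problems

$$\min_{x\in\mathbb{R}^n}\|b-Ax\|_2,\qquad A\in\mathbb{R}^{m\times n},\quad m\ge n, \tag{1}$$

in which $A$ is so ill-conditioned that the noise in $b$ ruins the solution. Tikhonov regularization [1] in standard form computes instead, for some $\lambda>0$,

$$x_\lambda=\operatorname*{argmin}_{x\in\mathbb{R}^n}J_b(x),\qquad J_b(x)=\|b-Ax\|_2^2+\lambda^2\|x\|_2^2 . \tag{2}$$

For large $n$, hybrid methods [2] restrict the minimization to a subspace $\mathcal{V}_k$ of small dimension $k$:

$$x_\lambda^{(k)}=\operatorname*{argmin}_{x\in\mathcal{V}_k}J_b(x). \tag{3}$$

The GKB-FP algorithm [3] obtains $\mathcal{V}_k$ from Golub-Kahan bidiagonalization (GKB) and chooses $\lambda$ by the fixed-point (FP) method [4]. In its default form, this method seeks a parameter $\lambda_{\rm FP}>0$ satisfying

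$$\lambda=\|r_\lambda\|_2/\|x_\lambda\|_2,\qquad r_\lambda=b-Ax_\lambda,\quad x_\lambda\neq0 . \tag{4}$$

The main convergence theorem of Bazán, Cunha and Borges [5, Theorem 2.1] consists of two inequalities. The first bounds the distance from $x_\lambda$ to $\mathcal{V}_k$. The second bounds the relative error in $x_\lambda^{(k)}$ when (4) holds. They are linked by the estimate

$$\|x_\lambda-x_\lambda^{(k)}\|_2\le\sqrt{1+\frac{\gamma_k^2}{\lambda^2}}\;\|(I_n-P_k)x_\lambda\|_2, \tag{5}$$

where $P_k$ is the orthogonal projector onto $\mathcal{V}_k$ and $\gamma_k=\|A-AP_k\|_2$. Estimate (5) is a case of [5, Lemma 2.1], and is classical for Ritz approximations of Tikhonov solutions; see Groetsch, King and Murio [6] and Groetsch [7]. Its proof is a Céa-type argument. One introduces an energy inner product, establishes Galerkin orthogonality, identifies $x_\lambda^{(k)}$ as a projection in that inner product, compares the two projectors, and converts back to the Euclidean norm. Related bounds in terms of $\gamma_k/\lambda$, for a corrected version of $x_\lambda^{(k)}$, are due to Lacotte and Pilanci [8]. We know of no proof of the theorem in [5] other than the original one.

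In this note the whole energy argument is replaced by the remark that $P_kx_\lambda$ solves (3) with perturbed data. Its distance from $x_\lambda^{(k)}$ is then propagated data error, which Tikhonov regularization amplifies by at most $1/(2\lambda)$. No second inner product or second projector onto $\mathcal{V}_k$ is needed, nor are the normal equations of the two problems compared. The resulting constant is smaller than the one in (5).

The idea has a well-known unregularized counterpart, namely the error representation for least squares projection; see Kaltenbacher and Offtermatt [9, (2.9)] and Hanke and Scherzer [10, Proposition 4.2]. In regression it is the omitted-variable formula of Cochran [11]. Our contribution is its use for the present theorem. For the distance from $x_\lambda$ to $\mathcal{V}_k$ we keep the splitting used in [5], but read it directly from the singular value expansion, without resolvent identities.

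Standard form is assumed throughout. The wording of [5, Theorem 2.1] mentions this assumption only for the second inequality. However, the proof given there uses it for both, and we show that the first inequality is false for general regularization matrices.

Section 2 contains the complete proof. Section 3 treats the companion bound for LSQR. Section 4 gives two examples, on sharpness and on the need for standard form, and Section 5 concludes.

## 2 Projection error as data error

We first fix notation. Let $A=\sum_{i=1}^n\sigma_i\mathsf{u}_i\mathsf{v}_i^T$ be a singular value decomposition (SVD), with $\sigma_1\ge\dots\ge\sigma_n\ge0$, so that

$$x_\lambda=\sum_{i=1}^n\frac{\sigma_i(\mathsf{u}_i^Tb)}{\sigma_i^2+\lambda^2}\,\mathsf{v}_i . \tag{6}$$

Let $\mathcal{V}_k$ be any $k$-dimensional subspace of $\mathbb{R}^n$, and let $\mathsf{P}_k$ be the orthogonal projector onto $\mathcal{S}_k=\operatorname{span}\{\mathsf{v}_1,\dots,\mathsf{v}_k\}$. As in [5], the angle $\Omega_k$ between these subspaces and the data tail $\tilde b_k$ are given by

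$$\sin\Omega_k=\|(I_n-P_k)\mathsf{P}_k\|_2,\qquad \tilde b_k=b-\sum_{i=1}^k(\mathsf{u}_i^Tb)\mathsf{u}_i .$$

For $d\in\mathbb{R}^m$, let $T_kd$ be the minimizer of $J_d$ over $\mathcal{V}_k$; thus $x_\lambda^{(k)}=T_kb$. If the columns of $V_k$ form an orthonormal basis of $\mathcal{V}_k$, then in this basis the minimization is problem (2) for the matrix $AV_k$. Formula (6) for that matrix, together with $\sigma/(\sigma^2+\lambda^2)\le1/(2\lambda)$, gives the usual stability estimate:

$$T_k\ \text{ is linear and }\ \|T_k\|_2\le\frac1{2\lambda}. \tag{7}$$

The observation behind the proof is the following.

**Lemma 2.1.** *Let $\lambda>0$ and $q=(I_n-P_k)x_\lambda$. Then $P_kx_\lambda=T_k(b-Aq)$.*

**Proof:** Every $v\in\mathcal{V}_k$ is orthogonal to $q$, so $J_b(v+q)=J_{b-Aq}(v)+\lambda^2\|q\|_2^2$. The left side is smallest at $v=P_kx_\lambda$, where $v+q=x_\lambda$. □

**Theorem 2.1.** *Consider the standard-form problems (2) and (3), with any $k$-dimensional subspace $\mathcal{V}_k$. For every $\lambda>0$,*

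$$\|(I_n-P_k)x_\lambda\|_2\le\sin(\Omega_k)\|x_\lambda\|_2+\gamma_k\frac{\|\tilde b_k\|_2}{\lambda^2}, \tag{8}$$

$$\|x_\lambda-x_\lambda^{(k)}\|_2\le\sqrt{1+\frac{\gamma_k^2}{4\lambda^2}}\;\|(I_n-P_k)x_\lambda\|_2 . \tag{9}$$

*In particular, if $\lambda_{\rm FP}>0$ satisfies (4), then*

$$\frac{\|x_{\lambda_{\rm FP}}-x_{\lambda_{\rm FP}}^{(k)}\|_2}{\|x_{\lambda_{\rm FP}}\|_2}\le\sqrt{1+\frac{\gamma_k^2}{4\lambda_{\rm FP}^2}}\left[\sin(\Omega_k)+\frac{\gamma_k}{\lambda_{\rm FP}}\frac{\|\tilde b_k\|_2}{\|r_{\lambda_{\rm FP}}\|_2}\right]. \tag{10}$$

**Proof:** Since $\sigma_i\mathsf{v}_i=A^T\mathsf{u}_i$, formula (6) reads

$$x_\lambda=\mathsf{P}_kx_\lambda+A^Tw,\qquad w=\sum_{i>k}\frac{\mathsf{u}_i^T\tilde b_k}{\sigma_i^2+\lambda^2}\,\mathsf{u}_i,\qquad \|w\|_2\le\frac{\|\tilde b_k\|_2}{\lambda^2}.$$

Applying $I_n-P_k$ gives (8), because $\|(I_n-P_k)A^T\|_2=\gamma_k$.

By Lemma 2.1 and the linearity of $T_k$,

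$$x_\lambda-x_\lambda^{(k)}=q-T_kAq .$$

The two terms are orthogonal, and $\|T_kAq\|_2\le\gamma_k\|q\|_2/(2\lambda)$ by (7) and $Aq=(A-AP_k)q$. Pythagoras' theorem gives (9).

Finally, insert (8) into (9) and divide by $\|x_\lambda\|_2$. Under (4) we have $\lambda^2\|x_\lambda\|_2=\lambda\|r_\lambda\|_2$, which gives (10). □

Inequality (8) is inequality (19) of [5], and deleting the number 4 from (10) gives inequality (20) of [5]. Theorem 2.1 therefore contains both assertions of [5, Theorem 2.1]. When $\gamma_k/\lambda_{\rm FP}$ is large, (10) is about half the earlier bound.

**Remark 1:** The FP method sometimes adjusts (4) to $\lambda=\sqrt\mu\,\|r_\lambda\|_2/\|x_\lambda\|_2$ with $\mu>0$, whereas the theorem in [5] concerns $\mu=1$. For general $\mu$, the last step of the proof gives (10) with the second term in brackets divided by $\sqrt\mu$.

**Remark 2:** For $k<n$ we also have $\|A^Tw\|_2\le\sigma_{k+1}\|w\|_2$. Hence $\gamma_k$ may be replaced by $\sigma_{k+1}$ in (8) and in the brackets of (10).

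## 3 The companion bound for LSQR

A second estimate [5, Theorem 4.1] compares the LSQR iterate with the truncated SVD (TSVD) solution

$$\mathsf{x}_k=\mathsf{A}_k^\dagger b,\qquad \mathsf{A}_k^\dagger=\sum_{i=1}^k\sigma_i^{-1}\mathsf{v}_i\mathsf{u}_i^T .$$

Its proof there uses a complete bidiagonalization of $A$ and treats the cases $m>n$ and $m=n$ separately. Both steps can be dropped, since the bound holds for every vector of every $k$-dimensional subspace. We use the error splitting of [5] and a one-line $\sin\Theta$ estimate in the manner of Wedin [12].

**Theorem 3.1.** *Assume $\sigma_k>0$ and $\dim\mathcal{V}_k=k$. For every $z\in\mathcal{V}_k$,*

$$\|\mathsf{x}_k-z\|_2\le\frac1{\sigma_k}\sqrt{\|b-Az\|_2^2+\gamma_k^2\|z\|_2^2}. \tag{11}$$

**Proof:** From $\mathsf{A}_k^\dagger A=\mathsf{P}_k$ we obtain

$$\mathsf{x}_k-z=\mathsf{A}_k^\dagger(b-Az)-(I_n-\mathsf{P}_k)P_kz,\qquad \sin\Omega_k=\|\mathsf{A}_k^\dagger A(I_n-P_k)\|_2\le\frac{\gamma_k}{\sigma_k}.$$

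Moreover $\|(I_n-\mathsf{P}_k)P_k\|_2=\sin\Omega_k$, because both sides equal $\sqrt{1-s^2}$, where $s$ is the smallest singular value of the square matrix $V_k^T[\mathsf{v}_1,\dots,\mathsf{v}_k]$. The two terms in the splitting lie in $\mathcal{S}_k$ and $\mathcal{S}_k^\perp$, and their norms are at most $\|b-Az\|_2/\sigma_k$ and $\gamma_k\|z\|_2/\sigma_k$. This proves (11). □

If $k$ GKB steps can be carried out, the Krylov subspace $\mathcal{K}_k(A^TA,A^Tb)$ has dimension $k$. Take it as $\mathcal{V}_k$, and take for $z$ the LSQR iterate $x_k\ne0$. With $\Phi_k=\|b-Ax_k\|_2/\|x_k\|_2$, inequality (11) yields

$$\frac{\|\mathsf{x}_k-x_k\|_2}{\|x_k\|_2}\le\frac{\sqrt{\Phi_k^2+\gamma_k^2}}{\sigma_k}\le\frac{\Phi_k+\gamma_k}{\sigma_k}.$$

The last expression is the bound of [5, Theorem 4.1].

## 4 Examples

The examples below are not used in the proofs. They show the limits of Theorem 2.1.

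### 4.1 Sharpness of the factor

Given $\lambda,\gamma>0$, let

$$A=\begin{pmatrix}\lambda&\gamma\\0&0\end{pmatrix},\qquad b=\begin{pmatrix}1\\0\end{pmatrix},\qquad \mathcal{V}_1=\operatorname{span}\{e_1\}.$$

Then $\gamma_1=\gamma$, $\tilde b_1=0$ and $\sin\Omega_1=\gamma/\sqrt{\lambda^2+\gamma^2}$. With $D=2\lambda^2+\gamma^2$,

$$x_\lambda=\frac1D\begin{pmatrix}\lambda\\\gamma\end{pmatrix},\qquad x_\lambda^{(1)}=\frac1{2\lambda}\begin{pmatrix}1\\0\end{pmatrix},\qquad x_\lambda-x_\lambda^{(1)}=\frac\gamma D\begin{pmatrix}-\gamma/(2\lambda)\\1\end{pmatrix}.$$

Both sides of (8) equal $\gamma/D$, and (9) is an equality as well. Thus no smaller function of $\gamma_k$ and $\lambda$ can replace the factor in (9). We make no claim of optimality for Krylov subspaces in particular, or for the fixed-point bound (10).

### 4.2 General regularization matrices

Replace the penalty in (2) by $\lambda^2\|Lx\|_2^2$, and let

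$$A=\operatorname{diag}(3,2,1),\qquad L=(0,\ 1,\ -1),\qquad b=(1,1,0)^T,\qquad\lambda=1 .$$

The Krylov subspace $\mathcal{V}_2=\mathcal{K}_2(A^TA,A^Tb)$ equals $\operatorname{span}\{e_1,e_2\}=\mathcal{S}_2$, and $\tilde b_2=0$. So the right side of (8) vanishes. However, the solution of $(A^TA+L^TL)x=A^Tb$ is $x_\lambda=(1/3,\,4/9,\,2/9)^T$, and the left side equals $2/9$.

Hence (8) cannot be asserted for general $L$. Theorem 2.1 does apply to a general-form problem after its transformation to standard form, with all quantities taken from the transformed problem.

## 5 Conclusions

For standard-form Tikhonov regularization, the projection of the full solution onto a subspace solves the projected problem with perturbed data. Together with the usual stability estimate and the SVD expansion, this proves the GKB-FP error bound of [5] in a few lines. It also gives the optimal factor $\sqrt{1+\gamma_k^2/(4\lambda^2)}$ between the error of the projected solution and the distance from the full solution to an arbitrary subspace. The companion bound for LSQR follows from an equally short argument that makes no use of bidiagonalization.
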